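\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\hl}{\underline{h}}
\newcommand{\hs}{\bar{h}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Combining Pricing and Capacity Policies at Constant Regret: Queues with Arbitrary Bounded Inputs and Strongly Convex Operating Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online pricing and capacity sizing in a queue whose demand and service inputs form an arbitrary bounded sequence, observed as it unfolds. The demand function is known, the operating cost (staffing cost minus revenue) is strongly convex in the decision, and the holding cost is linear. We prove that any countable family of policies, with weights $w_i$ summing to one, can be merged into one online policy whose total cost exceeds that of policy $i$ by at most $K_1\log(1/w_i)+K_2$, for every $i$, every horizon and every input. The policies may use feedback in any way, and none of them has to keep the queue stable. The result holds for systems of Lindley recursions with convex net inputs, provided that the learner has a reserve decision which drains each buffer strictly faster than the reference policies can. For one station, an arbitrarily small amount of extra capacity suffices. Under periodic review with no capacity limit, no reserve is needed.

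Two consequences follow. The regret against the best static decision is $O(\log T)$ on every sample path. For the periodic-review station with no capacity limit and a random input, the regret against the optimal dynamic policy that knows the input law is at most a constant times one plus the coding redundancy of the class of laws. Lower bounds show that the logarithms are necessary, and that constant regret fails without the strong convexity, without the reflection at zero, or under a common capacity limit with no reserve.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement and Methodology}

\subsubsection{Pricing and capacity sizing with arbitrary inputs}
Consider a station that is reviewed once per period. In period $t$ the provider selects a capacity $\mu_t$ and a price, or equivalently a nominal demand rate $\lambda_t$ with revenue rate $r(\lambda_t)$. A demand shock $A_t$ and a productivity shock $B_t$ are then observed. With staffing cost $c$ and holding cost $h>0$, the backlog and the cumulative net cost are
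\begin{equation}\label{eq:station}
W_{t+1}=(W_t+\lambda_tA_t-\mu_tB_t)^+,\qquad
C_T=\sum_{t=1}^T\big(c(\mu_t)-A_t\,r(\lambda_t)+hW_t\big),
\end{equation}
with $W_1=0$. Waiting times in a single-server queue obey a recursion of the same form.

For the $GI/GI/1$ queue, \citet{CLH20} showed that a provider who does not know the input distributions can learn the best static price and capacity with regret $O(\log^2T)$. They assume independent light-tailed inputs, stability under every feasible decision, and a convexity condition on the steady-state objective. They also compare their algorithm with the heavy-traffic rule of \citet{LW14}, and find that the better choice depends on the horizon, the staffing cost, the service variability and the market size.

That comparison raises a general question. A provider usually has many candidate policies: heavy-traffic formulas, learning algorithms, congestion-dependent rules, and optimal policies of several competing models. Each is good on some inputs. \emph{What does it cost not to know which candidate is right, if no probabilistic model of the input is trusted?} We show that, for bounded inputs and strongly convex operating costs, this cost does not grow with the horizon.

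\subsubsection{An aggregation method}
Our algorithm, \emph{Aggregation with Surge in Queue} (ASiQ), simulates every reference policy on the observed input. It scores each policy by its past cost plus a charge for its present backlog. The right charge per unit of backlog depends on how long the busy period will last, which is unknown. For one station, ASiQ therefore keeps two exponential weightings of the policies, one with a low charge and one with a high charge. It averages the recommended decisions and then adds a \emph{surge}, a move toward a decision that drains the queue faster. The surge is proportional to the disagreement between the two weightings.

\subsection{Advantages, Challenges and Contributions}

\subsubsection{Pathwise guarantees vs.\ steady-state guarantees}
Our main bound compares realized costs on the realized input. It therefore covers seasonality, long-range dependence, regime changes and overload. It also transfers guarantees. If a reference policy has a bound on its cumulative cost under some stochastic model, then ASiQ has the same bound under that model, up to an additive constant.

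\subsubsection{Challenges of combining policies in a queue}
Without dynamics, constant regret follows from the curvature of the loss. A queue obstructs this argument in two ways. First, one unit of extra backlog is paid for until the busy period ends, and busy periods have no bound here. Second, the holding cost is linear. Two policies can recommend the same decision and still incur different costs for a long time, and averaging them earns nothing during that time. Without the reflection at zero, this effect forces regret of order $\sqrt T$ (Theorem \ref{thm:lower}(iv)). In a queue, less backlog is never worse, so every disagreement about backlog can be hedged in one known direction. We show that the hedge pays for itself.

\subsubsection{Main Contributions}
All upper bounds below assume bounded and observed inputs, a known demand function and strongly convex operating costs.
\begin{itemize}
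\item We prove that the regret of ASiQ against policy $i$ is at most $K_1\log(1/w_i)+K_2$ on every input and at every time, if the learner has a reserve decision (Theorem \ref{thm:main}). In the language of prediction with expert advice, the control problem is \emph{mixable}. The theorem applies to \eqref{eq:station}, to a customer-level $G/G/1$ queue, and to open fluid networks with announced demand (Proposition \ref{prop:models}). It gives $O(\log T)$ regret against the best static decision with no independence, stationarity or stability condition (Corollary \ref{cor:static}).

\item For \eqref{eq:station} with no capacity limit, we remove the reserve. The learner and the reference policies then have exactly the same decisions (Theorem \ref{thm:free}). We deduce that the regret against the optimal \emph{dynamic} policy is at most linear in the redundancy of the class of input laws (Theorem \ref{thm:info}). For finite hidden Markov inputs it is $O(\log T)$, with no mixing or identifiability condition.

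\item We show that the orders $\log T$ for static decisions and $\log n$ for $n$ policies are optimal. We also show that the reserve, the strong convexity and the reflection are each needed in Theorem \ref{thm:main} (Theorem \ref{thm:lower}).
\end{itemize}
Our results do not contain the theorem of \citet{CLH20} as a special case. That theorem allows unbounded inputs and accounts for costs differently; see Remark \ref{rem:compare}.

\subsection{Organization of the paper}
Section \ref{sec:lit} discusses earlier work. Section \ref{sec:model} gives the general model and the algorithm, and Section \ref{sec:regret} bounds its regret. Section \ref{sec:service} treats service systems, Section \ref{sec:lower} gives lower bounds, and Section \ref{sec:concl} concludes. The Supplementary Material contains all proofs not given in the text.

\section{Related Literature}\label{sec:lit}

\paragraph{Online pricing and capacity sizing in queues.}
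After \citet{CLH20}, \citet{Li23} obtained $O(\log T)$ expected regret for a single-sample gradient method, under strong convexity and geometric contraction of the underlying Markov chain; see also \citet{Che24}. Unknown demand is treated by \citet{CLH23}, Hawkes arrivals by \citet{CH23}, and threshold pricing with unknown demand by \citet{CHL26}. These results concern a specified stochastic model and a static or threshold benchmark.

\paragraph{Queues with adversarial inputs.}
\citet{Neely10} allows arbitrary sample paths and compares with policies that balance arrivals and service within frames. \citet{LM18} and \citet{DH24} study queue lengths and utility under constraints on the adversary or on the reference policy. We place no such constraint, and we compare cumulative costs that include the holding cost. Constant cumulative queue-length regret is known for a stochastic channel selection problem \citep{SSM21}.

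\paragraph{Online control and expert advice.}
The closest fast rates are for linear systems. \citet{AHS19} obtain polylogarithmic regret with stochastic noise, and \citet{FS20} and \citet{Sim20} with adversarial noise. Their benchmarks are stabilizing linear controllers, and their costs have curvature in the state. For convex costs, regret of order $\sqrt T$ is known for losses with fading memory \citep{KDK23} and for storage systems \citep{AN26}. Online algorithms with a state are combined by \citet{BB00}, and \citet{Xu26} approaches online control through counterfactual tracking. We claim no novelty for simulating reference policies and following their average.

Exponential weights and constant regret for mixable losses are due to \citet{Vovk90}, and the weighted-average form to \citet{KW99}. The weightings indexed by backlog charges, and the surge that keeps them in balance, are what we add. The observation that reducing a long queue is always worth a bounded price is in the spirit of \citet{Naor69}. The passage from a mixture bound to mutual information and redundancy is standard in portfolio selection and prediction \citep{BC88,MF98}. We know of no earlier horizon-independent bound against arbitrary policies in a queue with adversarial inputs.

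\section{Problem Setting and Algorithm Outline}\label{sec:model}

\subsection{Model and Assumptions}
There are $d$ buffers with holding costs $h\in(0,\infty)^d$. Put $\hl=\min_jh_j$ and $\hs=\sum_jh_j$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $e_j$ for the $j$th unit vector. Let $\cB\subset\RR^{d_x}$ be nonempty, compact and convex, let $x^\circ\in\RR^{d_x}$, and let $\cX$ be the convex hull of $\cB\cup\{x^\circ\}$.

In period $t$ the provider selects $x_t\in\cX$. An operating cost $g_t:\cX\to\RR$ and a net input $N_t:\cX\to\RR^d$ are then revealed as functions. Starting from $W_1=0$ and $C_0=0$,
\begin{equation}\label{eq:model}
W_{t+1}=(W_t+N_t(x_t))^+,\qquad C_t=C_{t-1}+g_t(x_t)+h\cdot W_t,
\end{equation}
where the positive part is taken in each coordinate.

The reference policies are indexed by a finite or countable set $I$, with weights $w_i>0$ and $\sum_iw_i=1$. Policy $i$ announces $x_t^i\in\cB$ before $x_t$ is chosen. Its backlog $W_t^i$ and cost $C_t^i$ are defined by \eqref{eq:model} with $x_t^i$ in place of $x_t$, so the learner can compute them. We assume nothing about how $x_t^i$ is produced. In particular, a feedback rule is evaluated along its own trajectory $W^i$.

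\begin{assumption}[Bounded inputs and strong convexity]\label{as:convex}
There are known constants $m,G,M>0$ such that, for all $t$ and $j$,
\begin{enumerate}
\item[(a)] $g_t$ is $m$-strongly convex and $N_{t,j}$ is convex on $\cX$;
\item[(b)] $g_t$ and $N_{t,j}$ are differentiable, with absolute values at most $M$ and gradient norms at most $G$ on $\cX$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Reserve]\label{as:reserve}
There is a known $\delta>0$ such that $N_{t,j}(x^\circ)\le N_{t,j}(x)-\delta$ for all $t$, $j$ and $x\in\cB$.
\end{assumption}

Assumption \ref{as:reserve} is not a stability condition. The net input $N_{t,j}(x^\circ)$ may be positive in every period, in which case all costs grow quadratically.

\subsection{Outline of ASiQ}
The algorithm uses the constants
\begin{gather}
L=\frac{2M}{\delta},\qquad \kappa=\frac{\hl}{2M},\qquad W^*=\frac L\kappa+M,\qquad \bar D=W^*+M,\notag\\
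K=\frac{\hs}{\delta}\Big(\frac{192M}{\hl}+3\bar D\Big),\qquad
\Lambda=G(1+dL+K),\qquad
\eta=\min\Big\{\frac{m\hl}{216K\Lambda^2},\ \frac{\log2}{K\bar D}\Big\}.\label{eq:const}
\end{gather}
The assumptions imply $\delta\le2M\le\bar D$. Hence $K\ge3\hs$ and $\eta\Lambda^2\le m/4$.

Let $D_t^i=W_t-W_t^i$. For a vector of backlog charges $y\in\RR_+^d$, define
\[
\omega_t^i(y)=w_i\exp\big\{\eta\,(C_{t-1}-C_{t-1}^i+y\cdot D_t^i)\big\},\qquad F_t(y)=\sum_{i\in I}\omega_t^i(y).
\]
For fixed $t$ and $y$ the exponent is bounded in $i$, so the sum is finite.

\medskip\noindent\textbf{Outline of ASiQ.} For $t=1,2,\dots$:
\begin{enumerate}
\item \emph{Charges.} Let $\ell_{t,j}=\min\{\kappa W_{t,j},L\}$. Set $y_t^0=\ell_t$ and $y_t^j=\ell_t+Ke_j$ for $1\le j\le d$.
\item \emph{Weights.} Set $\Phi_t=\max_{0\le j\le d}F_t(y_t^j)$, $\ \alpha_{ij}=\omega_t^i(y_t^j)/\Phi_t$, and $q_i=\min_{0\le j\le d}\alpha_{ij}$.
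\item \emph{Average and disagreement.} Compute
\[
\bar x_t=\frac{\sum_iq_ix_t^i}{\sum_iq_i}\in\cB,\qquad
S_t=1-\sum_i\alpha_{i0}+\sum_i\sum_{j=1}^d\frac{(\alpha_{ij}-\alpha_{i0})^2}{\alpha_{i0}}\ \ge0 .
\]
\item \emph{Surge.} Use the decision $x_t=(1-\theta_t)\bar x_t+\theta_tx^\circ$, where
\[
\theta_t=\begin{cases}1&\text{if }\max_jW_{t,j}\ge W^*,\\
\min\{1,\ \hl S_t/(48MK\eta)\}&\text{otherwise.}\end{cases}
\]
\end{enumerate}

\begin{remark}[The range of charges]
A backlog $W_{t,j}$ needs at least $W_{t,j}/M$ periods to drain. An extra unit in buffer $j$ is therefore certain to be held for a while, and $\ell_{t,j}$ records part of that cost. The other charges $y_t^j$ guard against a long busy period in buffer $j$.
\end{remark}

\subsection{System Dynamics under ASiQ}
The backlog under ASiQ can be unbounded, but it is never much larger than that of any reference policy.

\begin{lemma}[Relative boundedness]\label{lem:bound}
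Under Assumptions \ref{as:convex} and \ref{as:reserve}, $D_{t,j}^i\le\bar D$ for all $t$, $i$ and $j$.
\end{lemma}

\section{Regret Analysis}\label{sec:regret}
Assumptions \ref{as:convex} and \ref{as:reserve} hold throughout this section. We write $\KL$ for relative entropy.

\begin{theorem}[Constant regret]\label{thm:main}
Let $n_0=\lceil L/\hl\rceil$, $K_1=1/\eta$ and $K_2=Mn_0(2+\hs n_0)$. For every sequence $(g_t,N_t)$ satisfying Assumptions \ref{as:convex} and \ref{as:reserve}, all reference decisions $x_t^i\in\cB$, and every $T\ge1$, ASiQ satisfies
\begin{equation}\label{eq:mix}
C_T\le-K_1\log\sum_{i\in I}w_ie^{-C_T^i/K_1}+K_2 .
\end{equation}
Consequently, for every finitely supported probability vector $\nu$ on $I$,
\begin{equation}\label{eq:kl}
C_T\le\sum_i\nu_iC_T^i+K_1\KL(\nu\|w)+K_2 .
\end{equation}
In particular, $C_T\le C_T^i+K_1\log(1/w_i)+K_2$ for every $i$.
\end{theorem}

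\begin{remark}[On the constants]
The constants are polynomially bounded in $d$, $M$, $G$, $\hs$, $1/\hl$, $1/m$ and $1/\delta$. They are large and we have not optimized them; $K_1$ has order $\delta^{-6}$ as $\delta\to0$. For finite $I$, the work per period is linear in $|I|$.
\end{remark}

\subsection{Roadmap of the proof of Theorem \ref{thm:main}}
We show that the potential $\Phi_t$ never increases. Its change in one period comes from the reflection, from the holding cost together with the averaged decision, and from the surge.

\paragraph{The reflection.}
The set of charges is chosen so that the reflection can only replace one charge by another.

\begin{lemma}[Removing the reflection]\label{lem:reflect}
The vector $b=h+\ell_{t+1}-\ell_t$ satisfies
\begin{equation}\label{eq:b}
\min_jb_j\ge\hl/2,\qquad |b|_1\le3\hs/2 .
\end{equation}
There is $k\in\{0,\dots,d\}$ such that, with $H=g_t+y_{t+1}^k\cdot N_t$,
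\begin{equation}\label{eq:reflect}
\Phi_{t+1}\le\sum_i\omega_t^i(y_t^k+b)\,e^{\eta(H(x_t)-H(x_t^i))}.
\end{equation}
\end{lemma}

\paragraph{The holding cost and the average.}
By Lemma \ref{lem:reflect}, one period shifts each charge by $b$. The shift moves $y_t^0$ into the simplex with vertices $y_t^0,\dots,y_t^d$, where the convexity of $F_t$ yields a gain. It moves the other vertices out of the simplex, which causes a loss. The next lemma bounds both by the same quantity $S_t$. It also shows that the single average $\bar x_t$ is good enough for all $d+1$ weightings.

\begin{lemma}[Gain and loss before the surge]\label{lem:average}
Let $b$ satisfy \eqref{eq:b}. Let $H$ be differentiable and $m$-strongly convex on $\cB$, with $\|\nabla H\|\le\Lambda$. Then
\[
\frac1{\Phi_t}\sum_i\omega_t^i(y_t^k+b)\,e^{\eta(H(\bar x_t)-H(x_t^i))}\le
\begin{cases}1-\hl S_t/(24K),&k=0,\\ 1+2\hs S_t/K,&1\le k\le d.\end{cases}
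\]
\end{lemma}

\paragraph{The surge.}
A surge of size $\theta$ costs at most $2M\theta$. Under a high charge, it removes backlog worth at least $\delta K\theta$. The ratio of the loss to the gain in Lemma \ref{lem:average} does not depend on $K$. For large $K$, a surge that is paid for by the gain therefore cancels the loss.

\begin{lemma}[Monotonicity of the potential]\label{lem:potential}
For every $t$, $\Phi_{t+1}\le\Phi_t$.
\end{lemma}

\paragraph{Finishing the proof of Theorem \ref{thm:main}.}
Since $\Phi_1=1$, Lemma \ref{lem:potential} gives $\Phi_t\le1$ for all $t$. We have $n_0h\ge\ell_t$ in each coordinate, and $|n_0h|_1\le\hs(L/\hl+1)\le K$. Thus $n_0h$ lies in the convex hull of $y_t^0,\dots,y_t^d$. As $F_t$ is convex, $F_t(n_0h)\le1$.

Take $t=\max\{1,T+1-n_0\}$. Each coordinate of $D_s^i$ changes by at most $2M$ per period, so
\[
C_T-C_T^i\le C_{t-1}-C_{t-1}^i+n_0h\cdot D_t^i+2Mn_0+M\hs n_0^2 .
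\]
When $T<n_0$, this uses $D_1^i=0$. It follows that
\[
\sum_iw_ie^{\eta(C_T-C_T^i)}\le e^{\eta K_2}F_t(n_0h)\le e^{\eta K_2},
\]
which is \eqref{eq:mix}. Jensen's inequality gives $\log\sum_iw_ie^{-\eta C_T^i}\ge-\eta\sum_i\nu_iC_T^i-\KL(\nu\|w)$, and \eqref{eq:kl} follows. \qed

\subsection{Static and Piecewise Static Benchmarks}

\begin{coro}[Logarithmic regret on every path]\label{cor:static}
Under Assumptions \ref{as:convex} and \ref{as:reserve}, there are an online policy and a constant $K_3$ with the following property. For every input, every $T\ge2$ and every $J\ge0$, the policy's cost over $T$ periods exceeds that of any decision sequence in $\cB$ with at most $J$ changes by at most $K_3(J+1)\log T$.
\end{coro}

The case $J=0$ is the comparison with the best static decision in hindsight.

\section{ASiQ for Service Systems}\label{sec:service}
We now specialize the costs.

\begin{assumption}[Revenue and staffing cost]\label{as:costs}
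The demand rate ranges over $[\underline\lambda,\bar\lambda]\subset(0,\infty)$. The functions $r$ and $c$ are known and twice continuously differentiable, $r''<0$ on $[\underline\lambda,\bar\lambda]$, and $c$ is nondecreasing on $[0,\infty)$ with $\inf c''>0$.
\end{assumption}

The logistic demand and quadratic staffing cost used by \citet{CLH20} satisfy this assumption on any compact price range. The case $\underline\lambda=\bar\lambda$ of a fixed price is allowed.

\subsection{Three Systems}

\paragraph{(a) A periodic-review station.}
This is \eqref{eq:station}, where the input $\xi_t=(A_t,B_t)$ is any sequence in $\Xi=[\underline A,\bar A]\times[\underline B,\bar B]\subset(0,\infty)^2$. Reference policies use capacities in $[0,\bar\mu]$. The learner may use capacities up to $\bar\mu+\varepsilon$, for some fixed $\varepsilon>0$.

\paragraph{(b) A $G/G/1$ queue.}
Here $t$ indexes customers, who are served in order of arrival. The decision is $(s_t,\tau_t)=(1/\mu_t,1/\lambda_t)$. Customer $t$ has service time $s_tV_t$, and the next customer arrives $\tau_tU_t$ time units after customer $t$ does. The numbers $U_t\in[0,\bar U]$ and $V_t\in[\underline V,\bar V]\subset(0,\infty)$ are arbitrary. The waiting time $W_t$ follows \eqref{eq:model} with
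\[
N_t(s,\tau)=sV_t-\tau U_t,\qquad
g_t(s,\tau)=sV_t\big(h+c(1/s)\big)-\tau r(1/\tau)+\psi\,\tau U_t .
\]
The term $\tau r(1/\tau)$ is the price, and $\psi$ is a given opportunity cost per unit of time. Reference capacities lie in $[\underline\mu,\bar\mu]\subset(0,\infty)$, and the learner may use up to $\bar\mu+\varepsilon$. If the price is fixed, $s_t$ can be chosen when customer $t$ enters service, at which time all earlier inputs have been seen. For joint pricing, the decision is made on arrival, and we require job sizes to be declared on arrival.

\paragraph{(c) An open fluid network.}
There are $d$ stations, each with its own $r_j$ and $c_j$ and any holding cost $h_j>0$. A fraction $\Gamma_{jk}$ of the output of station $j$ goes to station $k$, where $\Gamma$ is substochastic with spectral radius less than one. The demand shocks $A_{t,j}\in[\underline A,\bar A]$ are announced at the start of period $t$. Let $a_t$ be the vector of arrivals $\lambda_{t,j}A_{t,j}$. The output $\sigma_t$ and backlog $Q_t$ satisfy
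\[
\sigma_t=\min\{\mu_t,\ Q_t+a_t+\Gamma^\top\sigma_t\},\qquad Q_{t+1}=Q_t+a_t+\Gamma^\top\sigma_t-\sigma_t,\qquad Q_1=0.
\]
The period cost is $\sum_j(c_j(\mu_{t,j})-A_{t,j}r_j(\lambda_{t,j}))+h\cdot Q_t$. Reference capacities satisfy $0\le\mu\le\bar\mu$ for a vector $\bar\mu$. The learner may use capacities up to $\mu^\circ=(\mathrm{Id}-\Gamma^\top)^{-1}(\bar\mu+\varepsilon\mathbf 1)$. Because of the routing, this reserve need not be small.

\begin{proposition}\label{prop:models}
Under Assumption \ref{as:costs}, the conclusions of Theorem \ref{thm:main} hold in systems (a), (b) and (c). Corollary \ref{cor:static} holds in systems (a) and (b).
\end{proposition}

\begin{remark}[Comparison with the $GI/GI/1$ model]\label{rem:compare}
System (b) uses the same scaled Lindley recursion as \citet{CLH20}, and their regret corresponds to taking $\psi$ equal to the optimal profit rate. There are differences in both directions. We need no independence, no stability and no condition on a steady-state objective. On the other hand, our inputs are bounded, staffing is paid for only during service, the learner has a small reserve, and joint pricing requires declared job sizes and a given $\psi$. When the price is fixed, $\psi$ has no effect on the regret.
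\end{remark}

\subsection{Removing the Reserve}
In the rest of this section we consider system (a) with capacities in $[0,\infty)$. A \emph{policy} $\pi$ is any sequence of Borel maps from past inputs $(\xi_1,\dots,\xi_{t-1})$ to decisions $(\lambda_t,\mu_t)\in[\underline\lambda,\bar\lambda]\times[0,\infty)$. Its cost is $C_T(\pi)$. Constants may depend on $r$, $c$, $h$, $\Xi$ and the range of $\lambda$.

\begin{lemma}[Bounded capacity suffices]\label{lem:trunc}
Under Assumption \ref{as:costs}, there are constants $\bar\mu$ and $K_4$ such that for every policy $\pi$ there is a policy $\pi'$, with capacities at most $\bar\mu$, satisfying $C_T(\pi')\le C_T(\pi)+K_4$ for all inputs and all $T$.
\end{lemma}

\begin{theorem}[Constant regret with no reserve]\label{thm:free}
Consider system (a) with no capacity limit, under Assumption \ref{as:costs}. There are constants $K_5$ and $K_6$ with the following property. For any countable family of policies $\pi^i$ with weights $w_i$, there is a policy $\pi$ such that
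\[
C_T(\pi)\le\sum_i\nu_iC_T(\pi^i)+K_5\KL(\nu\|w)+K_6
\]
for all inputs, all $T$ and all finitely supported probability vectors $\nu$. Its capacities are at most $\bar\mu+1$, with $\bar\mu$ from Lemma \ref{lem:trunc}.
\end{theorem}

\begin{proof}
Replace each $\pi^i$ by the policy of Lemma \ref{lem:trunc}, and apply Proposition \ref{prop:models} with $\varepsilon=1$. Then \eqref{eq:kl} gives the claim with $K_5=K_1$ and $K_6=K_2+K_4$.
\end{proof}

For example, one may combine a heavy-traffic rule, a learning algorithm and a congestion-dependent rule. The combined policy is within $K_5\log3+K_6$ of the best of the three, at all times and on every input.

\subsection{Regret against the Optimal Dynamic Policy}
Now let $\xi=(\xi_1,\dots,\xi_T)$ be random. For a law $P$ on $\Xi^T$, let $C_T^*(P)=\inf_\pi\EE_P[C_T(\pi)]$, where the infimum is over all policies. For a family $\cP$ of laws, its \emph{redundancy} is
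\[
\Red(\cP)=\inf_{P_0}\ \sup_{P\in\cP}\KL(P\|P_0),
\]
where $P_0$ ranges over all laws on $\Xi^T$. This is the minimax excess code length for compressing the input when its law is only known to lie in $\cP$.

\begin{theorem}[The cost of not knowing the input law]\label{thm:info}
Consider the setting of Theorem \ref{thm:free}, and fix $T$.
\begin{enumerate}
\item[(i)] Let $\Theta$ be a finite-valued random variable, jointly distributed with $\xi$, and let $\pi^i$ be a policy for each value $i$ of $\Theta$. There is a policy $\pi$, which does not observe $\Theta$, such that
\[
\EE[C_T(\pi)]\le\EE[C_T(\pi^\Theta)]+K_5\,\mathcal I(\Theta;\xi)+K_6,
\]
where $\mathcal I$ denotes mutual information.
\item[(ii)] For every family $\cP$ with finite redundancy, there is a policy $\pi$ such that
\[
\sup_{P\in\cP}\big(\EE_P[C_T(\pi)]-C_T^*(P)\big)\le K_5(\Red(\cP)+1)+K_6+1 .
\]
\item[(iii)] Let $f:\{1,\dots,n\}\to\Xi$ be given. Let $\cP$ consist of the laws of $(f(Z_t))_{t\le T}$ for all homogeneous Markov chains $Z$ on $\{1,\dots,n\}$. Then $\Red(\cP)\le n^2\log T+\log n$, so the regret in (ii) is $O(n^2\log T)$ for $T\ge2$.
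\end{enumerate}
\end{theorem}

Part (i) says that the value of any forecast is at most linear in the information it carries about the input, whatever the horizon. Part (iii) includes reducible and slowly mixing chains, and it uses no regularity of the optimal policy. The policy in (ii) is obtained from a minimax theorem, and we make no claim that it can be computed efficiently.

\section{Lower Bounds}\label{sec:lower}
In this section we take \eqref{eq:station} with $\lambda_t=B_t=1$ and $A_t\in[1,5]$. The revenue is then the same for all policies and is omitted. The \emph{regret} of a policy on an input is its cost minus the smallest cost of a reference policy. The learner may use any capacity in $[0,\infty)$, except in part (ii).

\begin{theorem}[Sharpness]\label{thm:lower}
In each case below, for all sufficiently large even $T$, every policy has the stated regret on some input.
\begin{enumerate}
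\item[(i)] \textbf{The logarithms.} Let $c(\mu)=\mu^2/2$ and $h=4$. Against the $n=2T^2+1$ static capacities $3+jT^{-2}$, $0\le j\le2T^2$, the regret is at least $\frac12\log T\ge\frac15\log n$.
\item[(ii)] \textbf{No reserve.} Let $c(\mu)=\mu^2/2$ and $h=10$, and confine the learner to $[0,3]$. Against the two static capacities $1$ and $3$, the regret is at least $T/2$.
\item[(iii)] \textbf{No strong convexity.} Let $c(\mu)=\mu$ and $h=1$. Against two fixed policies with capacities at most $3$, the regret is at least $\sqrt T/4$.
\item[(iv)] \textbf{No reflection.} Let $c(\mu)=\mu^2/2$, let $W_{t+1}=W_t+A_t-\mu_t$, and let the holding cost be $3|W_t|$. Against two fixed policies with capacities at most $4$, the regret is at least $\sqrt T$.
\end{enumerate}
\end{theorem}

Part (iv) is a production and inventory system with backorders. It shows that Theorem \ref{thm:main} is a property of queues, and does not follow from the convexity of the control problem and the curvature of the operating cost.

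\section{Conclusion}\label{sec:concl}
For queues with bounded, observed inputs and strongly convex operating costs, $n$ arbitrary policies can be combined at an additive cost of order $\log n$, given a reserve decision or, for one periodic-review station, unlimited capacity. The proof uses convexity and the one-sided nature of backlog, and it needs no convergence to steady state.

Several questions remain. We do not know the best dependence on the reserve $\delta$, or what survives for unbounded light-tailed inputs. An unknown demand function would prevent the exact simulation of reference policies. Multi-server queues and customer abandonment lead to recursions that are not convex, and they would need a replacement for Lemma \ref{lem:reflect}.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:bound}}
We use induction from $D_1^i=0$. If $\max_jW_{t,j}<W^*$, then $D_{t+1,j}^i\le W_{t+1,j}\le W^*+M=\bar D$. Otherwise $x_t=x^\circ$, so $N_t(x_t)\le N_t(x_t^i)$. Since $a^+-b^+\le(a-b)^+$, we get $D_{t+1,j}^i\le(D_{t,j}^i)^+\le\bar D$. \qed

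\subsection{Proof of Lemma \ref{lem:reflect}}
Each backlog changes by at most $M$ in a period. Hence $|\ell_{t+1,j}-\ell_{t,j}|\le\kappa M=\hl/2$, which gives \eqref{eq:b}.

Let $y\in\{y_{t+1}^0,\dots,y_{t+1}^d\}$ attain $\Phi_{t+1}$, and put $\tilde y_j=y_j\mathbf 1\{W_{t+1,j}>0\}$. Because $\ell_{t+1,j}=0$ whenever $W_{t+1,j}=0$, the vector $\tilde y$ equals either $y$ or $y_{t+1}^0$. Write $\tilde y=y_{t+1}^k$.

If $W_{t+1,j}=0$, then $D_{t+1,j}^i\le0$. If $W_{t+1,j}>0$, then $W_{t+1,j}=W_{t,j}+N_{t,j}(x_t)$, while $W_{t+1,j}^i\ge W_{t,j}^i+N_{t,j}(x_t^i)$. Therefore
\[
y\cdot D_{t+1}^i\le\tilde y\cdot\big(D_t^i+N_t(x_t)-N_t(x_t^i)\big).
\]
Add this to the identity
\[
C_t-C_t^i=C_{t-1}-C_{t-1}^i+g_t(x_t)-g_t(x_t^i)+h\cdot D_t^i,
\]
and note that $\tilde y+h=y_t^k+b$. Multiplying by $\eta$, exponentiating and summing with weights $w_i$ proves \eqref{eq:reflect}. \qed

\subsection{Proof of Lemma \ref{lem:average}}
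For $0\le j\le d$, put $u_{ij}=\alpha_{ij}/\alpha_{i0}-1$. Thus $u_{i0}=0$, and for $j\ge1$ Lemma \ref{lem:bound} and \eqref{eq:const} give
\[
u_{ij}=\exp(\eta KD_{t,j}^i)-1\in(-1,1].
\]
Let $f_j=\sum_i\alpha_{ij}\le1$ and $\chi=\sum_i\alpha_{i0}\|u_i\|^2$. Then
\begin{equation}\label{eq:f}
S_t=1-f_0+\chi,\qquad \sum_i\alpha_{i0}u_{ij}=f_j-f_0\le1-f_0 .
\end{equation}
Let $\beta_j=b_j/K$ and $\beta=\sum_{j=1}^d\beta_j$. By \eqref{eq:b}, $\beta_j\ge\hl/(2K)$ and $\beta\le3\hs/(2K)\le1/2$. The weights in the lemma are
\[
z_i\equiv\frac{\omega_t^i(y_t^k+b)}{\Phi_t}=\alpha_{i0}(1+u_{ik})\prod_{j=1}^d(1+u_{ij})^{\beta_j}.
\]

\noindent\textbf{Step 1: the total weight.}
For $|u|\le1$,
\[
1+\frac u2-\sqrt{1+u}=\frac{u^2}{2(1+\sqrt{1+u})^2}\ge\frac{u^2}{12}.
\]
Apply the arithmetic--geometric mean inequality to the numbers $\sqrt{1+u_{ij}}$ with weights $2\beta_j$, and the number $1$ with weight $1-2\beta$. This gives
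\begin{equation}\label{eq:amgm}
\prod_j(1+u_{ij})^{\beta_j}\le1+\sum_j2\beta_j\big(\sqrt{1+u_{ij}}-1\big)\le1+\sum_j\beta_j\Big(u_{ij}-\frac{u_{ij}^2}6\Big).
\end{equation}
If $k=0$, then \eqref{eq:f} and \eqref{eq:amgm} yield
\begin{equation}\label{eq:in}
\sum_iz_i\le1-(1-\beta)(1-f_0)-\frac{\hl\chi}{12K}\le1-\frac{\hl S_t}{12K}.
\end{equation}
If $k\ge1$, drop the squares in \eqref{eq:amgm} and use $u_{ik}u_{ij}\le\|u_i\|^2$. Then
\[
z_i\le\alpha_{i0}\Big(1+u_{ik}+\sum_j\beta_ju_{ij}+\beta\|u_i\|^2\Big),
\]
and summing gives
\begin{equation}\label{eq:out}
\sum_iz_i\le f_k+\beta(1-f_0)+\beta\chi\le1+\frac{3\hs S_t}{2K}.
\end{equation}

\noindent\textbf{Step 2: the weights $z$ and $q$ are close.}
Fix $i$ and let $\bar u=\max_j|u_{ij}|\le1$. Let $\rho_-$ and $\rho_+$ be the minimum and maximum of $1+u_{ij}$ over $0\le j\le d$, so that
\[
1-\bar u\le\rho_-\le1\le\rho_+\le1+\bar u .
\]
We have $q_i=\alpha_{i0}\rho_-$. Since $\beta\le1$, we can write $z_i=\alpha_{i0}\rho^2$ with $\rho\in[\rho_-,\rho_+]$. Then $|\rho-1|\le\bar u$ and $1-2\bar u\le\rho_-/\rho\le1$. Hence
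\[
\frac{(z_i-q_i)^2}{z_i}=\alpha_{i0}\Big(\rho-\frac{\rho_-}{\rho}\Big)^2\le9\alpha_{i0}\|u_i\|^2,
\]
and the sum of these terms over $i$ is at most $9\chi\le9S_t$.

\medskip\noindent\textbf{Step 3: the averaged decision.}
Let $\Delta_i=\bar x_t-x_t^i$, $v=\nabla H(\bar x_t)$ and $X_i=\eta(H(\bar x_t)-H(x_t^i))$. Strong convexity gives
\[
X_i\le\eta\Big(v\cdot\Delta_i-\frac m2\|\Delta_i\|^2\Big)\le\frac{\eta\Lambda^2}{2m}\le1 .
\]
Also $X_i^2\le\eta^2\Lambda^2\|\Delta_i\|^2\le\eta m\|\Delta_i\|^2/4$. Since $e^X\le1+X+X^2$ for $X\le1$,
\[
e^{X_i}\le1+\eta\,v\cdot\Delta_i-\frac{\eta m}4\|\Delta_i\|^2 .
\]
By the definition of $\bar x_t$, $\sum_iq_i\Delta_i=0$. Therefore
\begin{align*}
\sum_iz_ie^{X_i}-\sum_iz_i
&\le\eta\sum_i\Big(\Lambda|z_i-q_i|\,\|\Delta_i\|-\frac m4z_i\|\Delta_i\|^2\Big)\\
&\le\frac{\eta\Lambda^2}m\sum_i\frac{(z_i-q_i)^2}{z_i}\le\frac{9\eta\Lambda^2}mS_t\le\frac{\hl S_t}{24K},
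\end{align*}
by Step 2 and \eqref{eq:const}. Adding this to \eqref{eq:in} or \eqref{eq:out} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:potential}}
Take $k$, $b$ and $H$ from Lemma \ref{lem:reflect}, and write $y=y_{t+1}^k$. Since $y\ge0$ and $|y|_1\le dL+K$, the function $H$ is $m$-strongly convex on $\cX$ with $\|\nabla H\|\le\Lambda$. Assumptions \ref{as:convex} and \ref{as:reserve} give
\begin{equation}\label{eq:res}
H(x^\circ)-H(x)\le2M-\delta|y|_1\qquad\text{for all }x\in\cB .
\end{equation}
Let $\Sigma$ be the left-hand side in Lemma \ref{lem:average}. By \eqref{eq:reflect}, \eqref{eq:res} and the convexity of $H$,
\begin{equation}\label{eq:ratio}
\Phi_{t+1}/\Phi_t\le\Sigma\,\exp\{\eta\theta_t(2M-\delta|y|_1)\}.
\end{equation}

\noindent\textbf{Case 1: $k=0$.}
Here $\Sigma\le\exp\{-\hl S_t/(24K)\}$. If $W_{t,j}\ge W^*$ for some $j$, then $W_{t+1,j}\ge L/\kappa$. Thus $|y|_1\ge L=2M/\delta$, and the exponent in \eqref{eq:ratio} is at most $0$. Otherwise the exponent is at most $2M\eta\theta_t\le\hl S_t/(24K)$. In both cases $\Phi_{t+1}\le\Phi_t$.

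\medskip\noindent\textbf{Case 2: $k\ge1$ and $\theta_t<1$.}
Here $\Sigma\le\exp\{2\hs S_t/K\}$ and $\eta\theta_t=\hl S_t/(48MK)$. Also $|y|_1\ge K$ and $\delta K\ge192M\hs/\hl\ge4M$. The exponent in \eqref{eq:ratio} is therefore at most
\[
-\frac{\eta\theta_t\delta K}2=-\frac{\delta\hl S_t}{96M}\le-\frac{2\hs S_t}K,
\]
and again $\Phi_{t+1}\le\Phi_t$.

\medskip\noindent\textbf{Case 3: $k\ge1$ and $\theta_t=1$.}
Now $x_t=x^\circ$, and we use \eqref{eq:reflect} directly. By Lemma \ref{lem:bound}, \eqref{eq:b} and \eqref{eq:res}, for every $i$,
\[
b\cdot D_t^i+H(x^\circ)-H(x_t^i)\le\tfrac32\hs\bar D+2M-\delta K\le0 .
\]
Hence $\Phi_{t+1}\le F_t(y_t^k)\le\Phi_t$. \qed

\subsection{Proof of Corollary \ref{cor:static}}
For $n\ge1$, let $\cB_n\subset\cB$ be a $2^{-n}$-net with $\log|\cB_n|=O(n)$. For each pair $(n,J)$, take as reference policies all sequences in $\cB_n$ that change at most $J$ times and are constant from period $2^n$ on. There are at most $(2^n|\cB_n|)^{J+1}$ of them. Divide the weight $2^{-n-J-1}$ equally among them. The weights sum to one over $n\ge1$ and $J\ge0$, and $\log(1/w_i)=O((J+1)n)$ in group $(n,J)$.

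Given $T\ge2$, take $n=\lceil2\log_2T\rceil$. A sequence of length $T$ with at most $J$ changes is within $T^{-2}$, in every period, of a member of group $(n,J)$. Their backlogs differ by at most $GT^{-1}$ in each coordinate up to time $T$, so their costs differ by at most $G(1+\hs)$. Theorem \ref{thm:main} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:models}}
In each system $N_t$ is affine, and the bounds $G$ and $M$ exist by compactness. It remains to check strong convexity and the reserve.

(a) The cost $g_t(\lambda,\mu)=c(\mu)-A_tr(\lambda)$ is uniformly strongly convex because $A_t\ge\underline A>0$. Take $x^\circ=(\underline\lambda,\bar\mu+\varepsilon)$ and $\delta=\varepsilon\underline B$.

(b) The Hessian of $g_t$ is diagonal, with entries $V_tc''(1/s)/s^3$ and $-r''(1/\tau)/\tau^3$. Both are bounded below by a positive constant. Take $x^\circ=(1/(\bar\mu+\varepsilon),1/\underline\lambda)$ and $\delta=\underline V\,(1/\bar\mu-1/(\bar\mu+\varepsilon))$.

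(c) Run ASiQ on the auxiliary system \eqref{eq:model} with
\[
N_{t,j}(\lambda,\mu)=\lambda_jA_{t,j}+(\Gamma^\top\mu)_j-\mu_j,\qquad x^\circ=(\underline\lambda,\mu^\circ).
\]
Strong convexity holds as in (a). Since $N_{t,j}(x^\circ)=\underline\lambda_jA_{t,j}-\bar\mu_j-\varepsilon$, Assumption \ref{as:reserve} holds with $\delta=\varepsilon$.

The demand is announced, so the output $\sigma_t^i$ of policy $i$ is known at the start of period $t$. Give ASiQ the recommendation $(\lambda_t^i,\sigma_t^i)$ in place of $(\lambda_t^i,\mu_t^i)$. Then the auxiliary backlog $W_t^i$ equals the true backlog of policy $i$. Its auxiliary cost is at most its true cost, because $0\le\sigma_t^i\le\mu_t^i$ and each $c_j$ is nondecreasing. For the learner,
\[
Q_{t+1}=(Q_t+a_t+\Gamma^\top\sigma_t-\mu_t)^+\le(Q_t+N_t(x_t))^+ ,
\]
so $Q_t\le W_t$ by induction. The learner's true cost is thus at most its auxiliary cost. Hence \eqref{eq:mix} and \eqref{eq:kl} hold for the true costs. \qed

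\subsection{Proof of Lemma \ref{lem:trunc}}
Let $\mu_-=\bar\lambda\bar A/\underline B$. A capacity of at least $\mu_-$ prevents the backlog from growing. Let $y_0=c'(\mu_-)/\underline B>0$, and choose $\mu_+\ge\mu_-$ with $c'(\mu_+)\ge y_0\bar B$. Define
\[
\kappa_0=\frac h{2\bar B\mu_+},\qquad \varphi(x)=\min\{\kappa_0x,\,y_0\},\qquad W^\dagger=\frac{y_0}{\kappa_0}+\bar B\mu_- .
\]
Let $W_t$ and $\mu_t$ be the backlog and capacity of $\pi$. The policy $\pi'$ uses the prices of $\pi$. With $W_t'$ its backlog and $E_t=W_t-W_t'$, its capacity is
\[
\mu_t'=\begin{cases}
\max\{\mu_+,\ \mu_t-E_t/\bar B\}&\text{if }\mu_t>\mu_+,\\
\mu_-&\text{if }\mu_t<\mu_-\text{ and }W_t'>W^\dagger,\\
\mu_t&\text{otherwise.}
\end{cases}
\]
We impose an upper limit on $\mu_t'$ at the end of the proof.

Let $\tilde E_t=E_t+B_t(\mu_t'-\mu_t)$. If $E_t\ge0$, then $\tilde E_t\ge0$ and
\begin{equation}\label{eq:E}
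0\le E_{t+1}\le\tilde E_t\le E_t+\bar B\mu_- .
\end{equation}
As $E_1=0$, this holds for all $t$. Write $\varphi_t=\varphi(W_t')$. Either $W_{t+1}'>0$ and $E_{t+1}=\tilde E_t$, or $\varphi_{t+1}=0$. In both cases $\varphi_{t+1}E_{t+1}=\varphi_{t+1}\tilde E_t$. We claim that
\begin{equation}\label{eq:claim}
c(\mu_t')-c(\mu_t)-\frac h2E_t\le\varphi_{t+1}E_{t+1}-\varphi_tE_t .
\end{equation}

If $\mu_t'>\mu_+$, then $\mu_t-\mu_t'=E_t/\bar B$. Thus $c(\mu_t)-c(\mu_t')\ge y_0E_t\ge\varphi_tE_t$, and \eqref{eq:claim} holds.

If $\mu_t'\le\mu_+$, then $\varphi_{t+1}\ge\varphi_t-h/2$, so it suffices to show that
\[
c(\mu_t')-c(\mu_t)\le\varphi_{t+1}B_t(\mu_t'-\mu_t).
\]
This is trivial when $\mu_t'=\mu_t$. When $\mu_t'=\mu_+<\mu_t$, it follows from $c'(\mu_+)\ge y_0\bar B\ge\varphi_{t+1}B_t$. When $\mu_t'=\mu_->\mu_t$, we have $W_{t+1}'\ge y_0/\kappa_0$, and it follows from $c'(\mu_-)=y_0\underline B\le\varphi_{t+1}B_t$. This proves \eqref{eq:claim}.

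Summing \eqref{eq:claim} gives
\[
C_T(\pi')-C_T(\pi)\le y_0E_{T+1}-\frac h2\sum_{t=1}^TE_t .
\]
Let $n=\lceil2y_0/h\rceil$ and put $E_t=0$ for $t\le0$. By \eqref{eq:E}, $E_{T+1}\le E_{T+1-k}+n\bar B\mu_-$ for $1\le k\le n$. Averaging over $k$ shows that the right-hand side above is at most $K_4=y_0n\bar B\mu_-$.

Finally, $\mu_t'\ge\mu_-$ whenever $W_t'>W^\dagger$, so $W_t'\le W^\dagger+\bar\lambda\bar A$ for all $t$. Any capacity of at least $\bar\mu=(W^\dagger+2\bar\lambda\bar A)/\underline B$ therefore empties the queue of $\pi'$. Replacing $\mu_t'$ by $\min\{\mu_t',\bar\mu\}$ leaves $W'$ unchanged and does not increase the cost. \qed

\subsection{Proof of Theorem \ref{thm:info}}
(i) Let $w$ be the law of $\Theta$, restricted to its support, and let $\pi$ be the policy of Theorem \ref{thm:free}. On each input, apply that theorem with $\nu_i=\mathbb P(\Theta=i\mid\xi)$. Each $C_T(\pi^i)$ is a function of $\xi$ and is bounded below. Taking expectations, the first term becomes $\EE[C_T(\pi^\Theta)]$, and $\EE[\KL(\nu\|w)]=\mathcal I(\Theta;\xi)$.

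\medskip
(ii) Choose $P_0$ with $\KL(P\|P_0)\le\Red(\cP)+1$ for all $P\in\cP$. Then every $P\in\cP$ is absolutely continuous with respect to $P_0$. Let $\Pi$ be the set of $T$-period policies with capacities at most $\bar\mu+1$, identified when they agree $P_0$-almost surely. It is a closed, bounded and convex subset of $L^2(P_0;\RR^{2T})$, and so it is weakly compact.

On each input, $C_T$ is a convex and continuous function of the decision sequence, and it is uniformly bounded on $\Pi$. Hence
\[
R(\pi,P)=\EE_P[C_T(\pi)]-C_T^*(P)
\]
is convex in $\pi$. It is also norm continuous, because convergence in $L^2(P_0)$ implies convergence in $P$-probability. It is therefore weakly lower semicontinuous.

Let $w$ be a prior on finitely many laws $P_1,\dots,P_k\in\cP$. Draw $\Theta$ from $w$, and then $\xi$ from $P_\Theta$. Choose $\pi^i$ with $\EE_{P_i}[C_T(\pi^i)]\le C_T^*(P_i)+1$. We have
\[
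\mathcal I(\Theta;\xi)=\sum_iw_i\KL(P_i\|P_0)-\KL\Big(\sum_iw_iP_i\,\Big\|\,P_0\Big)\le\Red(\cP)+1 .
\]
The policy of part (i) belongs to $\Pi$, so
\[
\min_{\pi\in\Pi}\sum_iw_iR(\pi,P_i)\le K_5(\Red(\cP)+1)+K_6+1 .
\]
We use the following form of the minimax theorem \citep[Theorem 2]{Fan53}. If a real function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set, then the minimum over the first and the supremum over the second can be interchanged. Apply this to $\Pi$ and the finitely supported priors on $\cP$. It gives one $\pi\in\Pi$ that satisfies the bound for all such priors, and in particular for all point masses.

\medskip
(iii) Partition the paths in $\{1,\dots,n\}^T$ according to their first state and their matrix of transition counts. There are at most $nT^{n^2}$ classes. Let $P_0'$ select a class uniformly, and then a path uniformly within it. A Markov law $P'$ is constant on each class, so it gives each path probability at most the reciprocal of the size of its class. Thus $P'\le nT^{n^2}P_0'$, and $\KL(P'\|P_0')\le\log n+n^2\log T$. Applying $f$ to the path cannot increase relative entropy. \qed

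\subsection{Proof of Theorem \ref{thm:lower}}
In (i), (iii) and (iv) we bound the expected regret under a random input. Some realization then has at least that regret.

\medskip\noindent\textbf{Part (i).}
Let $k=\lceil8\log T\rceil$ and $\epsilon=1/(40k)$. Draw $q$ from the density
\[
\phi(q)=\epsilon^{-1}\cos^2\big(\pi(q-\tfrac12)/(2\epsilon)\big),\qquad |q-\tfrac12|\le\epsilon .
\]
Given $q$, let $Z_1,\dots,Z_T$ be independent Bernoulli$(q)$ variables, and let $Z_0=0$. Set $A_t=1$ if $Z_t=0$, $A_t=5$ if $(Z_{t-1},Z_t)=(0,1)$, and $A_t=4$ if $(Z_{t-1},Z_t)=(1,1)$.

For any policy, define $\hat W_1=0$ and $\hat W_{t+1}=Z_t(\hat W_t+A_t-\mu_t)$. By induction $W_t\ge\hat W_t$. Hence
\[
C_T\ge\hat C_T\equiv\sum_{t=1}^T\Big(\frac{\mu_t^2}2+4\hat W_t\Big)=\sum_{t=1}^T\Big(\frac{\mu_t^2}2+4Y_t(A_t-\mu_t)\Big),\qquad Y_t=\sum_{s=t}^{T-1}Z_t\cdots Z_s .
\]

Consider the static capacity $\mu^*(q)=4q/(1-q)$, and mark its costs by the superscript ``st''. It satisfies $|\mu^*-4|\le20\epsilon=1/(2k)$. Suppose that $Z$ has no run of $k$ consecutive ones. Then the backlog under $\mu^*$ lies in $[1/2,3/2]$ after every period with $Z_t=1$, and it is zero after every period with $Z_t=0$. In that case $C_T^{\rm st}=\hat C_T^{\rm st}$. The opposite event has probability at most $T(0.6)^k\le T^{-3}$, and both costs are always $O(T^2)$. Thus $\EE[C_T^{\rm st}]=\EE[\hat C_T^{\rm st}]+O(1)$.

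Given $q$, the variable $4Y_t$ is independent of $\mu_t$ and has mean $\gamma_t=\mu^*(1-q^{T-t})$. Completing the square gives
\[
\EE[\hat C_T-\hat C_T^{\rm st}]=\frac12\sum_{t=1}^T\EE\big[(\mu_t-\gamma_t)^2-(\mu^*-\gamma_t)^2\big]\ge\frac14\sum_{t=1}^T\EE[(\mu_t-\mu^*)^2]-O(1).
\]
Here we used $(\mu_t-\gamma_t)^2\ge\frac12(\mu_t-\mu^*)^2-(\mu^*-\gamma_t)^2$ and $\sum_t(\mu^*-\gamma_t)^2=O(1)$.

The decision $\mu_t$ is a function of $Z_1,\dots,Z_{t-1}$. The van Trees inequality \citep{GL95}, for a smooth prior density that vanishes at the endpoints of its support, states that any such function satisfies
\[
\EE[(\mu_t-\mu^*(q))^2]\ge\frac{\big(\EE[d\mu^*/dq]\big)^2}{(t-1)\,\EE[1/(q(1-q))]+\int(\phi')^2/\phi}\ge\frac{16}{5t+\pi^2/\epsilon^2}.
\]
Since $\epsilon^{-2}=O(\log^2T)$, we obtain $\EE[C_T-C_T^{\rm st}]\ge\frac45\log T-O(\log\log T)$. Rounding $\mu^*$ to the grid changes its cost by $O(1)$. This proves (i).

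\medskip\noindent\textbf{Part (ii).}
Run the policy on the input $A_t\equiv1$. If $\mu_t>2$ for all $t\le T/2$, its cost is at least $T$, while capacity $1$ costs $T/2$. Otherwise let $t_0\le T/2$ be the first period with $\mu_{t_0}\le2$, and change the input to $A_t=3$ for $t\ge t_0$. The decisions up to period $t_0$ are unaffected. Since $\mu_t\le3$, we have $W_t\ge1$ for all $t>t_0$. The policy pays at least $5T$, while capacity $3$ costs $9T/2$.

\medskip\noindent\textbf{Part (iii).}
Let $T=2k$. Put $A_t=1$ for even $t$ and $A_t=2+\zeta_t$ for odd $t$, where the $\zeta_t$ are independent uniform signs. Let $O_t=(\mu_t-W_t-A_t)^+$ be the unused capacity. Conservation of work gives
\[
C_T-\sum_{t=1}^TA_t=\sum_{t=1}^T(O_t+W_t)-W_{T+1}.
\]
For odd $t$, the quantity $O_t+W_{t+1}=|W_t+A_t-\mu_t|$ has expectation at least $1$. Also $W_{T+1}\le W_T+1$. Keeping the odd periods $t\le T-3$ shows that the expectation of the display is at least $k-2$.

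The two reference policies use capacity $1$, respectively $3$, in odd periods, and capacity $W_t+1$ in even periods. For them the display equals $k\pm\sum_{t\text{ odd}}\zeta_t$. The expected regret is therefore at least $\EE|\sum_{t\text{ odd}}\zeta_t|-2$. This is asymptotic to $\sqrt{T/\pi}$, and so it exceeds $\sqrt T/4$ for large $T$.

\medskip\noindent\textbf{Part (iv).}
Let $\zeta_0=0$, let $\zeta_1,\zeta_2,\dots$ be independent uniform signs, and put $A_t=3+\zeta_t-\zeta_{t-1}$. Then $W_{t+1}=\zeta_t+v_t$, where $v_t=\sum_{s\le t}(3-\mu_s)$ is independent of $\zeta_t$. Hence $\EE|W_{t+1}|=\EE\max\{1,|v_t|\}$. Using $\mu^2/2\ge\frac92-3(3-\mu)$ in the first $T-1$ periods,
\[
\EE[C_T]\ge\tfrac92(T-1)-3\EE[v_{T-1}]+3(T-2)+3\EE|v_{T-1}|\ge\tfrac{15}2T-\tfrac{21}2 .
\]
The two reference policies use capacity $2$, respectively $4$, in the first period, and capacity $3$ afterward. They have $v_t=\pm1$, so their costs are at most $\frac{15}2T+\frac12\pm3\sum_{t<T}\zeta_t$. The expected regret is at least $3\,\EE|\sum_{t<T}\zeta_t|-11$. This is asymptotic to $3\sqrt{2T/\pi}$, and so it exceeds $\sqrt T$ for large $T$. \qed

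\end{document}
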